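# Extrapolation range of Dirichlet mixtures of stable Gaussian autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For certain bounded link functions, the posterior of a Dirichlet mixture model for a Markov transition density is known to be consistent uniformly in the current state. We ask over which range of states this remains true for the linear link. The true density is assumed to be a mixture of Gaussian autoregressions with slope in $[-r,r]$, $r<1$, bounded intercept, and a common scale in a compact subset of $(0,\infty)$. The base measure and the prior for the scale have densities bounded away from zero. A path of length $n$ then stays within $O(\sqrt{\log n})$ of the origin. Nevertheless, the posterior is $L_1$-consistent uniformly over the states $|x|\le R_n$ whenever $R_n=o(\log n)$. For any other sequence $R_n$, every estimator is inconsistent outside a meagre set of mixing distributions. For mixing distributions dominating a fixed fraction of the uniform distribution, and $1\le R_n=o(\log n)$, we find the logarithm of the minimax risk with its exact constant and show that the posterior attains it. The constant is given by a harmonic measure in a slit stadium.

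*MSC:* Primary 62G07, 62G20; secondary 62M05, 30C85

*Keywords:* Dirichlet mixture; Extrapolation; Harmonic measure; Minimax risk; Random coefficient autoregression; Transition density

## 1. Introduction

Let $X_0$ be a fixed number and let $X_i=\rho_iX_{i-1}+b_i+\sigma Z_i$. The pairs $(\rho_i,b_i)$ are i.i.d. with law $P$ and independent of the i.i.d. standard normal variables $Z_i$. The transition density of this chain is

$$f_{P,\sigma}(y|x)=\int\phi_\sigma(y-\rho x-b)\,dP(\rho,b).\tag{1.1}$$

Tang and Ghosal (2007) put a Dirichlet process prior on $P$, allowing a general link function in place of $\rho x+b$. For the linear link they proved posterior consistency in an $L_1$-distance averaged over $x$. Their theorem for the supremum over $x$ requires a bounded link, and they observed that this distance appears to be out of reach of the martingale method which they use for unbounded links. As a technical tool they also introduced the supremum over a compact set of states, such as

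$$d_R(f,g)=\sup_{|x|\le R}\|f(\cdot|x)-g(\cdot|x)\|,\tag{1.2}$$

where $\|\cdot\|$ is the $L_1$-norm. We ask how fast $R$ may grow with $n$. In forecasting terms, how large a shock can the chain receive before the fitted model stops describing its next step?

We study this question when the true density has the form (1.1), the slopes satisfy $|\rho|\le r<1$, and the intercepts are bounded. The observations are then of order at most $\sqrt{\log n}$, which might be expected to be the limit for $R$. The limit is in fact $\log n$, the square of that order.

The following heuristic explains why. The characteristic function of $f_{P,\sigma}(\cdot|x)$ is $e^{-\sigma^2t^2/2}\hat P(tx,t)$. The data are informative about it when both $x$ and $t$ are of order $\sqrt{\log n}$, so the law of the slope is seen up to frequencies of order $\log n$. A consistent forecast from the state $R$ needs only bounded $t$, and hence only frequencies of order $R$.

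We also determine the accuracy within this range. Suppose that $P$ ranges over the distributions dominating a fixed fraction of the uniform distribution, and that the true scale is $\sigma_0$. For $1\le R_n=o(\log n)$, the minimax risk in $d_{R_n}$ is $\exp\{-(1+o(1))J_n(R_n)\}$, where

$$J_n(R)=\frac12\max_{0\le v\le a}\Big\{\omega(iv)\log n-\frac{R^2v^2}{\sigma_0^2}\Big\}.\tag{1.3}$$

Here $a=\sqrt{(1-r^2)/2}$, and $\omega$ is the harmonic function equal to $0$ on the segment $[-r,r]$ and to $1$ on the curve at distance $a$ from it in the complex plane. The Dirichlet mixture posterior attains this rate, without knowledge of $R_n$ or $\sigma_0$, if the base measure and the scale prior have densities bounded away from zero.

Among earlier results for Markov chains, Ghosal and van der Vaart (2007) obtained posterior rates in integrated distances, and Antoniano-Villalobos and Walker (2015) gave general conditions for consistency. Chae and Walker (2019) proved consistency for a different mixture model, in a metric which dominates the sup-$L_1$ distance when the mixing distributions have compact support. Athreya et al. (2017) showed that the transition function of a random coefficient autoregression determines the law of its coefficients.

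The closest quantitative results concern independent data. For mixtures of linear regressions with bounded covariates, Jiang and Guntuboyina (2021) obtained nearly parametric rates for the conditional density, averaged over the design. Holzmann and Meister (2020) and Gaillac and Gautier (2022) found minimax rates for the density of the coefficients. Gaillac and Gautier (2021) noted that identification in such models permits extrapolation of the conditional law. We know of no earlier determination of the range or the rate of such extrapolation.

Several of our tools are borrowed. Potential theory governs the stable extrapolation of analytic functions (Demanet and Townsend, 2019; Batenkov et al., 2019), and complex analysis has been used to find minimax exponents in mixture models (Polyanskiy and Wu, 2019). Gaillac and Gautier (2022) recover low frequencies of the response by interpolation from higher ones, as we do by a different method in Section 4. In the present problem no domain of analyticity is assumed. The stadium arises from the tails of the chain and of the noise.

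Section 2 gives the assumptions and the properties of $J_n$. Section 3 establishes posterior concentration in a weighted Hellinger distance, and Section 4 carries this information to distant states. The upper and lower bounds are proved in Sections 5 and 6, and the inconsistency results in Section 7. All lemmas are proved in Section 8.

## 2. Parameter classes and the rate function

Fix $0<r<1$, $B>0$ and $0<\underline\sigma<\overline\sigma<\infty$. Put $I=[-r,r]$ and $\Theta=I\times[-B,B]$, and let $U$ be the uniform distribution on $\Theta$. Let $\mathscr F$ be the set of densities (1.1) with $P(\Theta)=1$ and $\sigma\in[\underline\sigma,\overline\sigma]$. The following assumptions hold throughout.

* The true density is $f_0=f_{P_0,\sigma_0}\in\mathscr F$, with $\sigma_0$ fixed.
* Under the prior $\Pi$, $P$ is a Dirichlet process with precision $M$ and base measure $G_0$ on $\Theta$, and $G_0$ has a Lebesgue density bounded away from zero.
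* Under $\Pi$, the scale $\sigma$ is independent of $P$ and has a density on $[\underline\sigma,\overline\sigma]$ bounded away from zero.

We write $\Pi_n$ for the posterior, $E_0$ for expectation under $f_0$, and $\ell=\log n$. The positive constants $c,C$ may change from line to line but do not depend on $n$ or on the mixing distributions.

Given $X_0=x$ and the first $k$ pairs of coefficients, $X_k$ is normal, with

$$|\text{mean}|\le r^k|x|+\frac B{1-r},\qquad \text{variance}=\sigma^2(1+\rho_k^2+\dots+\rho_k^2\cdots\rho_2^2)\le\frac{\sigma^2}{1-r^2}.\tag{2.1}$$

Thus the largest slope determines how far the chain travels, and we index the parameter classes accordingly. For a measure $\Lambda$ on $\Theta$ of mass at most one, let $\mathscr P(\Lambda)$ be the set of probability measures $P\ge\Lambda$ on $\Theta$. Let $r_\Lambda$ be the maximum of $|\rho|$ over the support of $\Lambda$, with $r_\Lambda=0$ if $\Lambda=0$. The choice $\Lambda=0$ gives all mixing distributions, while $\Lambda=P_0$ gives a single one. Put

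$$a=\sqrt{(1-r_\Lambda^2)/2},\qquad D=\{z\in\mathbb C:\operatorname{dist}(z,I)<a\}.$$

Let $\omega$ be the continuous function on $\mathbb C$ which is $0$ on $I$, is $1$ outside $D$, and is harmonic in $D\setminus I$. Write $\psi(v)=\omega(iv)$ for $0\le v\le a$, and define $J_n$ by (1.3).

**Lemma 2.1.**

(i) *For all real $s$ and $v$, $\omega(s+iv)\ge\omega(iv)$.*

(ii) *The function $\psi$ is smooth and concave on $[0,a]$. With $\kappa=\psi'(0)$, we have $0<\psi'(a)<1/a<\kappa$.*

(iii) *There are $m>0$ and an analytic function $\Phi$ on $D\setminus I$ such that $\log|\Phi|=m\omega$, $\Phi(\bar z)=\overline{\Phi(z)}$, and $\Phi^2$ is even. It continues analytically across $(-r,r)$ from either side.*

Clearly $J_n(R)\le\ell/2$, and $J_n(R_n)\ge c\ell$ if $R_n=O(\sqrt\ell)$. Using $\psi(v)\le\kappa v$ in one direction and $v=\sigma_0^2\kappa\ell/(2R_n^2)$ in the other, we obtain

$$J_n(R_n)\sim\frac{\sigma_0^2\kappa^2\ell^2}{8R_n^2}\qquad\text{if }R_n/\sqrt\ell\to\infty.\tag{2.2}$$

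In particular, $J_n(R_n)\to\infty$ exactly when $R_n=o(\ell)$.

## 3. Concentration of Dirichlet mixtures under a weighted Hellinger distance

Define

$$h^2(f,g|x)=\int\big(\sqrt{f(y|x)}-\sqrt{g(y|x)}\big)^2dy,\qquad \bar h^2(f,g)=\int h^2(f,g|x)\,e^{-a^2x^2/\sigma_0^2}dx .$$

The exact constant in the Gaussian weight is needed for the sharp rate.

**Proposition 3.1.** *For every $\delta>0$ and all large $n$,*

$$\sup_{P_0\in\mathscr P(\Lambda)}E_0\,\Pi_n\{\bar h^2(f,f_0)>n^{-1+\delta}\}\le4n^{-2}.$$

Put $T=3\overline\sigma\sqrt{\ell/(1-r^2)}$ and $\Omega_n=\{\max_{i\le n}|X_i|\le T\}$. By (2.1), $\Pr(\Omega_n^c)\le n^{-2}$ for large $n$. Write $f\approx g$ if $|\log(f(y|x)/g(y|x))|\le1/n$ for all $|x|\le T$ and $|y|\le2T$. For $f,g\in\mathscr F$ and large $n$, this implies $h^2(f,g|x)\le2/n$ for $|x|\le T$, because both densities give mass at most $n^{-4}$ to $\{|y|>2T\}$.

Two lemmas are needed. The first uses the moment matching method of Ghosal and van der Vaart (2001).

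**Lemma 3.1.** *For large $n$ there is a set $\mathscr G_n\subset\mathscr F$ with $\log|\mathscr G_n|\le C\ell^3$ such that every $f\in\mathscr F$ satisfies $f\approx g$ for some $g\in\mathscr G_n$. Moreover, $\Pi\{f:f\approx f_0\}\ge e^{-C\ell^3}$ for every $f_0\in\mathscr F$.*

**Lemma 3.2.** *For every $\delta>0$ there is an integer $k$ such that, for large $n$, the $k$-step transition density satisfies*

$$f_0^{(k)}(y|x)\ge n^{-\delta}e^{-a^2y^2/\sigma_0^2}\qquad\text{for all }|x|,|y|\le T,\ P_0\in\mathscr P(\Lambda).$$

**Proof of Proposition 3.1.** Let $L_n(f)=\prod_{i=1}^nf(X_i|X_{i-1})/f_0(X_i|X_{i-1})$. By Lemma 3.1,

$$\int L_n(f)\,d\Pi(f)\ge e^{-1-C\ell^3}\qquad\text{on }\Omega_n.\tag{3.1}$$

As in Walker (2004) and Tang and Ghosal (2007), we treat the numerator through the square root of the likelihood ratio. Take $k$ from Lemma 3.2 with $\delta/3$ in place of $\delta$. For $g\in\mathscr G_n$ and $1\le j\le(n-1)/k$, put

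$$S=\sum_{i=0}^{n-1}h^2(g,f_0|X_i),\qquad \xi_j=\tfrac12h^2(g,f_0|X_{jk}),\qquad\bar\xi_j=E_0(\xi_j|X_{(j-1)k}).$$

The Hellinger affinity is $1-h^2/2\le e^{-h^2/2}$, and $e^{-\xi}\le1-\xi/2$ on $[0,1]$. Successive conditioning therefore gives

$$E_0\big[L_n(g)^{1/2}e^{S/2}\big]\le1,\qquad E_0\exp\Big\{\sum_j(\bar\xi_j/2-\xi_j)\Big\}\le1 .$$

Note that $S\ge2\sum_j\xi_j$. By Markov's inequality, outside an event of probability $2n^{-2}$, every $g\in\mathscr G_n$ satisfies $\log L_n(g)\le-\sum_j\bar\xi_j+4\log(n^2|\mathscr G_n|)$. If $\Omega_n$ also occurs, Lemma 3.2 yields

$$\log L_n(g)\le C\ell^3-cn^{1-\delta/3}\int_{-T}^Th^2(g,f_0|x)e^{-a^2x^2/\sigma_0^2}dx .$$

Suppose that $\bar h^2(f,f_0)>n^{-1+\delta}$ and $f\approx g$. The weight has mass $O(1/n)$ outside $[-T,T]$, so the last integral is at least $n^{-1+\delta}/2-C/n$. Hence $\log L_n(f)\le1+C\ell^3-cn^{2\delta/3}$ for all such $f$. Together with (3.1), this proves the result. □

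## 4. Auxiliary results on analytic continuation

This section is deterministic. Write $\varphi_f(t|x)=\int e^{ity}f(y|x)\,dy$.

**Proposition 4.1.** *Let $f_n=f_{P_n,\sigma_n}$ and $f_{0n}=f_{P_{0n},\sigma_0}$ belong to $\mathscr F$, and suppose that $\bar h(f_n,f_{0n})\le n^{-1/2+o(1)}$. Then $\sigma_n\to\sigma_0$. Moreover, for every $K$, uniformly in $|t|\le K\sqrt\ell$, $x\in\mathbb R$ and $0\le v\le a$,*

$$|\varphi_{f_n}(t|x)-\varphi_{f_{0n}}(t|x)|\le\exp\Big\{-\frac{\sigma_0^2t^2}2+|tx|v-\frac{\psi(v)\ell}2+o(\ell)\Big\}.\tag{4.1}$$

The next lemma will allow us to change the frequency of the intercept with no loss in the exponent.

**Lemma 4.1.** *Let $g_n$ be entire functions with $\sup_{|s|\le K}|g_n(s)|\le n^{o(1)}$ for every $K$. Let $\gamma_n$ be a bounded sequence and let $\beta>0$. If $|g_n|\le n^{-\gamma_n}$ on a subset of $[1,2]$ of measure at least $\beta$, then $\sup_{|s|\le K}|g_n(s)|\le n^{-\gamma_n+o(1)}$ for every $K$.*

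**Proof of Proposition 4.1.** *Step 1: the scale.* Let $(P,P_0,\sigma)$ be a limit point of $(P_n,P_{0n},\sigma_n)$. Fatou's lemma gives $f_{P,\sigma}(\cdot|x)=f_{P_0,\sigma_0}(\cdot|x)$ for almost every $x$. The cumulant generating function of $f_{P,\sigma}(\cdot|x)$ is $\sigma^2\zeta^2/2+O(\zeta)$ as $\zeta\to\infty$, so $\sigma=\sigma_0$. Thus $\sigma_n\to\sigma_0$.

*Step 2: the Laplace transform.* For complex $w$ and $\zeta$, put

$$F(w,\zeta)=e^{(\sigma_n^2-\sigma_0^2)\zeta^2/2}\int e^{w\rho+\zeta b}dP_n-\int e^{w\rho+\zeta b}dP_{0n}=\int_Ie^{w\rho}\,d\nu_\zeta(\rho),$$

where the complex measure $\nu_\zeta$ is obtained by integrating out $b$. All estimates below are uniform in $|\zeta|\le K\sqrt\ell$, for any fixed $K$. By Step 1, $\nu_\zeta$ has total variation at most $e^{o(\ell)}$. Hence

$$|F(w,\zeta)|\le e^{r|\operatorname{Re}w|+o(\ell)}.\tag{4.2}$$

We claim that, uniformly in $w\in\mathbb C$,

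$$|F(w,\zeta)|\le\exp\{-\ell/2+a|w|+r|\operatorname{Re}w|+o(\ell)\}.\tag{4.3}$$

Write $h(x)=h(f_n,f_{0n}|x)$, $\bar h=\bar h(f_n,f_{0n})$ and $\xi=\operatorname{Re}\zeta$. For real $x$, the Cauchy–Schwarz inequality gives

$$\big|e^{\sigma_0^2\zeta^2/2}F(\zeta x,\zeta)\big|=\Big|\int e^{\zeta y}(f_n-f_{0n})(y|x)\,dy\Big|\le h(x)\Big(2\int e^{2\xi y}(f_n+f_{0n})(y|x)\,dy\Big)^{1/2}.$$

The right side is at most $h(x)\exp\{\sigma_0^2\xi^2+r|\xi x|+o(\ell)\}$. Since $2\xi^2-\operatorname{Re}(\zeta^2)=|\zeta|^2$,

$$|F(\zeta x,\zeta)|\le h(x)\exp\{\sigma_0^2|\zeta|^2/2+r|\operatorname{Re}(\zeta x)|+o(\ell)\}.\tag{4.4}$$

By Markov's inequality, $h(x)\le\bar h\,e^{a^2x^2/(2\sigma_0^2)}$ outside a set of Lebesgue measure at most one.

Fix a small $\beta>0$ and take any sequence $w=w_n$ with $\beta\ell\le|w|\le\ell/(2a)$. Put

$$x_w=\sigma_0\sqrt{|w|/a},\qquad g_n(s)=e^{-r|\operatorname{Re}w|}F(w,sw/x_w).$$

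Both $x_w$ and $|w|/x_w$ are of exact order $\sqrt\ell$, so $g_n$ satisfies the growth condition of Lemma 4.1 by (4.2). Apply (4.4) with $x=x_w/s$ and $\zeta=sw/x_w$. For $s\in[1,1+\beta]$ outside a set of measure $O(1/x_w)$, we get

$$\log|g_n(s)|\le-\frac\ell2+\frac{a|w|}2(s^{-2}+s^2)+o(\ell)\le-\frac\ell2+a|w|+C\beta\ell+o(\ell),$$

with $C$ independent of $\beta$. Lemma 4.1 extends this bound to every bounded set of complex $s$.

The sequence $w_n$ was arbitrary, so (4.3) holds uniformly on $\beta\ell\le|w|\le\ell/(2a)$ with an extra term $C\beta\ell$ in the exponent. The maximum principle in $w$ gives the same for $|w|<\beta\ell$, with a larger $C$. For $|w|>\ell/(2a)$, (4.3) follows from (4.2). Letting $\beta\downarrow0$ proves the claim.

*Step 3: the Cauchy transform.* The function $a|w|+r|\operatorname{Re}w|$ in (4.3) is the support function of $D$. We exploit this through the classical Borel transform. Let $G(z)=\int(z-\rho)^{-1}d\nu_\zeta(\rho)$. If $z\notin D$, there is $\alpha$ with $|\alpha|=1$ and $\operatorname{Re}(\alpha z)\ge a+r|\operatorname{Re}\alpha|$. Then

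$$G(z)=\alpha\int_0^\infty e^{-s\alpha z}F(s\alpha,\zeta)\,ds .$$

By (4.2) and (4.3), the integrand has modulus at most $e^{o(\ell)}\min(e^{-\ell/2},e^{-as})$. Thus $|G|\le e^{-\ell/2+o(\ell)}$ outside $D$.

For fixed $\beta\in(0,1)$, the set $\{\omega=\beta\}$ is at a positive distance from $I$, so $|G|\le e^{o(\ell)}$ there. The function $\log|G|+\omega\ell/2$ is subharmonic on $\{\beta<\omega<1\}$. As in the two-constants theorem (Ransford, 1995), the maximum principle gives

$$|G(z)|\le\exp\{-(\omega(z)-\beta)\ell/2+o(\ell)\}\qquad\text{whenever }\omega(z)\ge\beta .$$

For real $u$, we have $F(iu,\zeta)=(2\pi i)^{-1}\oint e^{iuz}G(z)\,dz$, where the contour is the boundary of the rectangle $|\operatorname{Re}z|\le r+a$, $|\operatorname{Im}z|\le v$. On this contour $\omega\ge\psi(v)$, by Lemma 2.1(i). If $\psi(v)\ge\beta$, it follows that

$$|F(iu,\zeta)|\le\exp\{|u|v-(\psi(v)-\beta)\ell/2+o(\ell)\}.$$

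If $\psi(v)<\beta$, the same bound follows from (4.2). Let $\beta\downarrow0$ and note that the left side of (4.1) equals $e^{-\sigma_0^2t^2/2}|F(itx,it)|$. □

## 5. Convergence of Dirichlet mixtures under the sup-$L_1$ distance on growing intervals

**Theorem 5.1.** *Under the assumptions of Section 2, for any $\Lambda$ and any sequence $1\le R_n=o(\log n)$,*

$$\sup_{P_0\in\mathscr P(\Lambda)}E_0\int d_{R_n}(f,f_0)\,d\Pi_n(f)\le\exp\{-(1+o(1))J_n(R_n)\}\to0 .$$

*Further, $\Pi_n\{d_{R_n}(f,f_0)>e^{-(1-\varepsilon)J_n(R_n)}\}\to0$ a.s. for every $P_0\in\mathscr P(\Lambda)$ and $\varepsilon>0$.*

**Remark 5.1.** (a) By convexity, the risk bound also holds for the posterior mean of $f$. Taking $\Lambda=0$ shows that consistency is uniform over all mixing distributions on $\Theta$.

(b) Take $\Lambda=P_0$ and put $\bar R=\sigma_0\sqrt\ell/a$. By the variance formula in (2.1), $\max_{i\le n}|X_i|\le(1+o_P(1))\bar R$. For fixed $t\ge1$, the inequality $\psi(v)\ge v/a$ at $v=a/(2t^2)$ gives $J_n(t\bar R)\ge\ell/(8t^2)$. Thus the error is at most $n^{-1/(8t^2)+o(1)}$ at states up to $t$ times this bound on the data.

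The proof uses a smoothing inequality.

**Lemma 5.1.** *For large $n$, all $f=f_{P,\sigma}$ and $f_0$ in $\mathscr F$, all $|x|\le\ell$ and all $\tau\ge1$,*

$$\|f(\cdot|x)-f_0(\cdot|x)\|\le\ell\int_{|t|\le\tau+1}|\varphi_f(t|x)-\varphi_{f_0}(t|x)|\,dt+C\tau e^{-\min(\sigma,\sigma_0)^2\tau^2/2}+\frac1n.\tag{5.1}$$

**Proof of Theorem 5.1.** Write $J_n=J_n(R_n)$. By a diagonal argument, Proposition 3.1 holds with $\delta$ replaced by some sequence $\delta_n\to0$. The bound $4n^{-2}$ is summable, and it is negligible compared with $e^{-J_n}\ge n^{-1/2}$. Since $d_R\le2$, it suffices to show that

$$d_{R_n}(f_n,f_{0n})\le e^{-(1+o(1))J_n}$$

for all sequences as in Proposition 4.1. Passing to subsequences, we have two cases.

Suppose first that $R_n=O(\sqrt\ell)$. Take $\tau=2\sqrt\ell/\underline\sigma$, so that the last two terms of (5.1) are $O(1/n)$. For $|x|\le R_n$,

$$-\sigma_0^2t^2/2+|tx|v\le R_n^2v^2/(2\sigma_0^2).$$

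With the maximizing $v$ of (1.3), inequality (4.1) bounds the first term of (5.1) by $e^{-J_n+o(\ell)}$. This suffices because $J_n\ge c\ell$.

Suppose next that $R_n/\sqrt\ell\to\infty$, so that $J_n=o(\ell)$. Fix $\beta\in(0,1/2)$, and then $v>0$ with $\psi(v)\ge(1-\beta)\kappa v$. Let $\tau+1=(1-2\beta)\kappa\ell/(2R_n)$, which tends to infinity and is $o(\sqrt\ell)$. By (4.1), the first term of (5.1) is at most $e^{-\beta\kappa v\ell/2+o(\ell)}$, which is negligible. By (2.2) and $\sigma_n\to\sigma_0$, the second term is $\exp\{-(1-2\beta)^2(1+o(1))J_n\}$. Let $\beta\downarrow0$. □

## 6. Optimality of the rate

From now on $a=\sqrt{(1-r^2)/2}$, except in the proofs of the earlier lemmas. Consider the minimax risk at the single state $R$, with $\sigma_0$ known:

$$\mathscr R_n(R)=\inf_{\hat f}\sup_{P_0\in\mathscr P(\Lambda)}E_0\|\hat f-f_0(\cdot|R)\|.$$

**Theorem 6.1.** *Suppose that $\Lambda\ge\eta U$ for some $\eta>0$, and that $\Lambda(\Theta)<1$.*

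(i) *If $1\le R_n=o(\log n)$, then $\mathscr R_n(R_n)=\exp\{-(1+o(1))J_n(R_n)\}$. The same formula holds for the minimax risk in $d_{R_n}$.*

(ii) *If $\liminf R_n/\log n>0$, then $\liminf\mathscr R_n(R_n)>0$.*

**Remark 6.1.** The maximum in (1.3) is attained at $v=a$ exactly when $R^2\le\sigma_0^2\psi'(a)\ell/(2a)$. In that range $e^{-J_n(R)}=(ne^{-a^2R^2/\sigma_0^2})^{-1/2}$. By (2.1) and Lemma 3.2, this is the inverse square root of the expected number of visits to $[R,R+1]$, up to a factor $n^{o(1)}$. Beyond this threshold, observations at other states improve the exponent. By Lemma 2.1(ii), the change occurs below $\bar R/\sqrt2$, where $\bar R=\sigma_0\sqrt\ell/a$.

We use Le Cam's two-point method. The first lemma shows that the stadium also governs which pairs are indistinguishable. The second supplies the pairs.

**Lemma 6.1.** *Let $\eta>0$, $0<a'<a$ and $\varepsilon_n=o(n^{-1/2})$. Let $P_n^\pm\ge\eta U$ be probability measures on $\Theta$ such that, for every entire function $g$ on $\mathbb C^2$,*

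$$\Big|\int g\,d(P_n^+-P_n^-)\Big|\le\varepsilon_n\sup\{|g(z,b)|:\operatorname{dist}(z,I)\le a',\ b\in[-B,B]\}.$$

*Put $f^\pm=f_{P_n^\pm,\sigma_0}$. Then, for large $n$, every estimator $\hat f$ and every $x$,*

$$\max_\pm E_{f^\pm}\|\hat f-f^\pm(\cdot|x)\|\ge\tfrac14\|f^+(\cdot|x)-f^-(\cdot|x)\|.$$

**Lemma 6.2.** *Fix $0<\varepsilon<\min\{1/3,\psi'(a)/(2a)\}$. There are real signed measures $\nu_N$ on $I$, indexed by $N\in\{2m,4m,\dots\}$, with total mass zero and bounded total variation, which have the following properties.*

(i) *For some $a'<a$ and all entire $g$,*

$$\Big|\int g\,d\nu_N\Big|\le Ce^{-(1-2\varepsilon)N}\sup_{\operatorname{dist}(z,I)\le a'}|g(z)|.$$

(ii) *For each fixed $v\in[0,a)$ and all large $N$, with $u=N(\psi'(v)-2\varepsilon v)$,*

$$\Big|\int e^{-iu\rho}d\nu_N(\rho)\Big|\ge ce^{uv-N\psi(v)}.$$

**Proof of Theorem 6.1.** The upper bounds follow from Theorem 5.1. For the lower bounds, let $\nu_N^\pm$ be the positive and negative parts of $\nu_N$, and put

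$$P^\pm=\big(1-A\nu_N^+(I)\big)\frac{\Lambda}{\Lambda(\Theta)}+A\,\nu_N^\pm\otimes\delta_0 .$$

These belong to $\mathscr P(\Lambda)$ if $A>0$ is below a small constant. The $L_1$-distance between $f^\pm(\cdot|R_n)$ is at least the modulus of the difference of their characteristic functions at $-u/R_n$. The two lemmas therefore give

$$\mathscr R_n(R_n)\ge cA\exp\Big\{uv-N\psi(v)-\frac{\sigma_0^2u^2}{2R_n^2}\Big\},\tag{6.1}$$

provided that $N\to\infty$ and $Ae^{-(1-2\varepsilon)N}=o(n^{-1/2})$. Passing to a subsequence, assume that $R_n^2/(\sigma_0^2\ell)\to q\in[0,\infty]$.

If $q=\infty$, take $v=0$, a constant $A$, and $N=\ell/(2-6\varepsilon)+O(1)$. Then (6.1) reads

$$\mathscr R_n(R_n)\ge c\exp\{-\sigma_0^2\kappa^2N^2/(2R_n^2)\}.$$

This proves (ii). By (2.2), letting $\varepsilon\downarrow0$ also proves (i) in this case.

If $0<q<\infty$, let $v_*\in(0,a]$ maximize $\psi(v)-qv^2$, and put $\lambda=2qv_*/\psi'(v_*)$. Then $0<\lambda\le1$, and either $\lambda=1$ or $v_*=a$. In both cases $1-\lambda=(1-\lambda)\psi(v_*)$. Take

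$$N=\lambda\ell/2+O(1),\qquad A=n^{-(1-\lambda)/2-2\varepsilon},$$

which satisfy the conditions of (6.1). Let $n\to\infty$, and then $\varepsilon\downarrow0$ and $v\uparrow v_*$. In this limit $u/\ell$ tends to $qv_*$, so

$$\liminf\frac{\log\mathscr R_n(R_n)}\ell\ge-\frac{1-\lambda}2-\frac{\lambda\psi(v_*)}2+\frac{qv_*^2}2=-\frac{\psi(v_*)-qv_*^2}2=-\lim\frac{J_n(R_n)}\ell .$$

If $q=0$, then $J_n(R_n)\sim\ell/2$. Replace $\nu_N$ by $\delta_r-\delta_0$ and take $A=n^{-1/2}/\ell$. Since $R_n\ge1$, Lemma 6.1 gives $\mathscr R_n(R_n)\ge cA$. □

## 7. Inconsistency at more distant states

Theorem 6.1(ii) leaves open the possibility of consistency at each fixed $P_0$. We exclude it by a category argument in the spirit of Freedman (1965).

**Theorem 7.1.** *Suppose that $\limsup R_n/\log n>0$, and let $\hat f_n$ be any estimators whose values are probability densities. The set of $P_0$ for which $\|\hat f_n-f_0(\cdot|R_n)\|\to0$ in probability is meagre in the weak topology on the probability measures on $\Theta$. In particular, the posterior is consistent in $d_{R_n}$ only on a meagre set.*

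**Proof.** We work along a subsequence on which $R_n\ge c\ell$. The risk $\mathscr L_n(P_0)=E_0\|\hat f_n-f_0(\cdot|R_n)\|$ is continuous in $P_0$ by Scheffé's lemma. For $p>0$, let $O_p$ be the open set $\{P:P(|\rho|<r/2)>p\}$. We show that there is $c_0>0$ such that

$$\liminf_n\sup_{P\in V}\mathscr L_n(P)\ge c_0p\qquad\text{for every nonempty open }V\subset O_p.\tag{7.1}$$

The set $V$ contains a measure $\eta U+\sum_jp_j\delta_{(\rho_j,b_j)}$ with $\eta>0$, finitely many distinct $\rho_j$, and $\sum_{|\rho_j|<r/2}p_j>p$. Put $k=\lceil\ell\rceil$, $\Delta=\min(r,a/e)/k$ and

$$\nu=2^{1-k}\sum_{l=0}^k(-1)^l\binom kl\delta_{(l-k/2)\Delta}.$$

Its positive and negative parts $\nu^\pm$ are probability measures on $[-r/2,r/2]$ with second moments at most $k\Delta^2/2\to0$. Form $P_n^\pm$ by adding an offset with law $\nu^\pm$ to the slope of each atom having $|\rho_j|<r/2$. Then $P_n^\pm\in V$ for large $n$.

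The integral formula for a $k$th difference and Cauchy's estimate give, for entire $g$,

$$\Big|\int g(\rho_j+s)\,d\nu(s)\Big|\le2(\Delta/2)^k\sup_I|g^{(k)}|\le2e^{-k}\sup_{\operatorname{dist}(z,I)\le a/2}|g(z)|.$$

Hence Lemma 6.1 applies. The difference of the two transition densities at $R_n$ is

$$\sum_{|\rho_j|<r/2}p_j\,q_n(y-\rho_jR_n-b_j),\qquad q_n(y)=\int\phi_{\sigma_0}(y-sR_n)\,d\nu(s).$$

Evaluating the Fourier transform at $\pi/(\Delta R_n)$ shows that $\|q_n\|\ge2\exp\{-\sigma_0^2\pi^2/(2\Delta^2R_n^2)\}\ge4c_0$, for some $c_0>0$ independent of $V$ and $p$. For every $\beta>0$, the mass of $|q_n|$ outside $[-\beta R_n,\beta R_n]$ tends to zero. The summands thus have asymptotically disjoint supports, and the sum has norm at least $4c_0p-o(1)$. This proves (7.1).

It follows that the sets $\{P\in O_{1/j}:\mathscr L_n(P)\le c_0/(2j)\text{ for all }n\ge n_0\}$ are nowhere dense. So is the complement of $\bigcup_jO_{1/j}$. These countably many sets cover all points of consistency. The last assertion follows by considering the posterior mean. □

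A meagre set might still contain all smooth mixing distributions. For the Dirichlet mixture, however, smoothness can extend the range by at most a power of $\log n$.

**Theorem 7.2.** *Under the assumptions of Section 2, the following hold.*

(i) *If the slope has an absolutely continuous law under $P_0$ and $R_n\ge(\log n)^3$, then $E_0\int\|f(\cdot|R_n)-f_0(\cdot|R_n)\|\,d\Pi_n(f)\to2$.*

(ii) *For every $P_0$ and every $n$, $\Pi_n\{\sup_{x\in\mathbb R}\|f(\cdot|x)-f_0(\cdot|x)\|=2\}=1$.*

**Proof.** (i) Fix $\varepsilon\in(0,1)$ and put $N=\lceil\ell^3/\sqrt{\log\ell}\rceil$. Let $W_n$ be the event that no $N$ atoms of $P$ carry total mass at least $1-\varepsilon$. In the stick-breaking representation (Sethuraman, 1994), minus the logarithm of the mass left after $N$ steps is gamma distributed with shape $N$ and rate $M$. Hence

$$\Pi(W_n)\le(M\log(1/\varepsilon))^N/N!.$$

Since $N\log N/\ell^3\to\infty$ and $E_0L_n(f)=1$, (3.1) gives $E_0\Pi_n(W_n)\to0$.

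For $P\notin W_n$, let $\rho_1,\dots,\rho_N$ be the slopes of such atoms. Choose $K$ with $\Pr(B+\overline\sigma|Z_1|>K)\le\varepsilon$. The set $\bigcup_j[\rho_jR_n-K,\rho_jR_n+K]$ has probability at least $1-2\varepsilon$ under $f(\cdot|R_n)$. Under $f_0(\cdot|R_n)$ its probability is at most

$$\varepsilon+P_0\big(\min_j|\rho-\rho_j|\le2K/R_n\big).$$

The last term tends to zero uniformly in the $\rho_j$, because $N/R_n\to0$. The distance is thus at least $2-6\varepsilon-o(1)$.

(ii) Under $\Pi$, the law of the slope is almost surely discrete and shares no atom with its law under $P_0$. The two laws are then mutually singular. The same holds under $\Pi_n$, which is absolutely continuous with respect to $\Pi$. If $Y\sim f_{P,\sigma}(\cdot|x)$, then $Y/x$ converges in law to the slope as $x\to\infty$. The result follows from the lower semicontinuity of total variation under weak convergence. □

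**Remark 7.1.** We have not determined whether the posterior is consistent at a given smooth $P_0$ when $R_n$ lies between $\log n$ and $(\log n)^3$. For the unrestricted class $\Lambda=0$ and $1\le R_n=o(\log n)$, Theorems 5.1 and 6.1 give the order of the logarithm of the minimax risk, but in general not its constant, since they use different values of $a$.

## 8. Proofs of the lemmas

**Proof of Lemma 2.1.** (i) The function $\omega$ is symmetric in both axes, so let $s>0$. Put $z^*=s-\bar z$. If $\operatorname{Re}z\ge s/2$, then $\operatorname{dist}(z^*,I)\le\operatorname{dist}(z,I)$. Hence $\omega(z)-\omega(z^*)$ is harmonic on the bounded open set $\{\operatorname{Re}z>s/2,\ z\in D,\ z^*\notin I\}$. It is clearly nonnegative on the rest of the closed half-plane. By the maximum principle it is nonnegative throughout, and we take $z=s+iv$.

(ii) The function $\omega$ is constant on each horizontal side of $(-r,r)\times(0,a)$, so it extends harmonically across them. Thus $\psi$ is smooth on $[0,a]$. By (i), $\psi''(v)=-\partial_s^2\omega(s+iv)|_{s=0}\le0$. Hopf's lemma gives $\psi'(a)>0$. By the maximum principle, $\omega(z)-\operatorname{Im}z/a$ is positive in the upper half of $D$. It vanishes at $0$ and $ia$, and Hopf's lemma at these points gives $\psi'(0)>1/a>\psi'(a)$.

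(iii) Let $\Phi$ map $D\setminus I$ conformally onto an annulus $1<|w|<e^m$, with $I$ corresponding to the inner circle. Normalize it by $\Phi(r+a/2)>0$. Then $\log|\Phi|=m\omega$. The analytic functions $\overline{\Phi(\bar z)}$ and $\Phi(-z)$ have the same modulus as $\Phi$, so they are constant multiples of it. The first constant is $1$ by the normalization, and the second has square $1$. The continuation follows from the reflection principle. □

**Proof of Lemma 3.1.** For $|x|\le T$, $|y|\le2T$ and $(\rho,b)\in\Theta$, we have $q=(y-\rho x-b)^2/(2\sigma^2)\le C_1\ell$. Hence $f_{P,\sigma}(y|x)\ge cn^{-C_1}$ there. Put $\varepsilon=n^{-C_1-3}$. The first $k=\lceil C_2\ell\rceil$ terms of the Taylor series of $e^{-q}$ approximate it within $(eC_1\ell/k)^k\le\varepsilon$ if $C_2$ is large. By Carathéodory's theorem, some probability measure $P'$ on $\Theta$ with at most $N=O(\ell^2)$ atoms has the same mixed moments as $P$ up to degree $2k$.

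Partition $\Theta$ into $\lceil1/\varepsilon\rceil^2$ congruent rectangles $A$. On the range considered, the kernel is Lipschitz in $(\rho,b,\sigma)$ with constant $CT$. Consequently,

$$\sum_A|Q(A)-P'(A)|\le\varepsilon\quad\text{and}\quad|\sigma'-\sigma|\le\varepsilon\tag{8.1}$$

imply $|f_{Q,\sigma'}-f_{P,\sigma}|\le CT\varepsilon$, and hence $f_{Q,\sigma'}\approx f_{P,\sigma}$.

To form $\mathscr G_n$, let $\sigma'$ run over an $\varepsilon$-grid. Let $Q$ be supported on at most $N$ centres of rectangles, with weights that are multiples of $1/\lceil N/\varepsilon\rceil$. There are at most $n^{CN}$ choices, and one of them satisfies (8.1).

For the prior mass, take $(P,\sigma)=(P_0,\sigma_0)$. Let $A_1,\dots,A_{N'}$ be the rectangles charged by $P'$, let $A_0$ be the union of the others, and put $p_j=P'(A_j)$. Under the prior, $Q(A_j)=\Gamma_j/\sum_l\Gamma_l$ for independent gamma variables $\Gamma_j$ with shapes in $[c\varepsilon^2,M]$. Their densities are at least $n^{-C}$ on $[\varepsilon^2,2]$. So, with probability at least $n^{-CN}$, we have $\varepsilon^2\le\Gamma_j-p_j\le2\varepsilon^2$ for all $j$. In that case $\sum_j|Q(A_j)-p_j|\le4(N+1)\varepsilon^2\le\varepsilon$. The condition on $\sigma'$ in (8.1) has probability at least $c\varepsilon$. □

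**Proof of Lemma 3.2.** Fix $\beta\in(0,1)$. Choose $r'$ slightly below $r_\Lambda$, or $r'=0$ if $r_\Lambda=0$, and choose $k$, so that

$$r^k<\beta,\qquad(1-r'^2)/(1-r'^{2k})\le2(a^2+\beta).$$

There is $p>0$ with $P_0(|\rho|\ge r')\ge p$ for all $P_0\in\mathscr P(\Lambda)$. With probability at least $p^k$, all of the first $k$ slopes have modulus at least $r'$. By (2.1), for large $n$,

$$f_0^{(k)}(y|x)\ge cp^k\exp\{-(a^2+\beta)(|y|+\beta T)^2/\sigma_0^2\}\ge cp^kn^{-C\beta}e^{-a^2y^2/\sigma_0^2},$$

where $C$ does not depend on $\beta$. Take $C\beta<\delta$. □

**Proof of Lemma 4.1.** We may assume that the subset is closed. For any $N$, a greedy choice gives points $s_1<\dots<s_N$ in it with gaps at least $\beta/N$. Let $p$ be the polynomial of degree less than $N$ interpolating $g_n$ at these points. For $K\ge2$ and $|s|\le K$, Lagrange's formula gives

$$|p(s)|\le n^{-\gamma_n}\sum_{j=1}^N\frac{(2KN/\beta)^{N-1}}{(j-1)!\,(N-j)!}\le n^{-\gamma_n}(4eK/\beta)^N.$$

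For $K'>4K$, Hermite's remainder formula gives

$$|g_n(s)-p(s)|=\Big|\frac1{2\pi i}\oint_{|z|=K'}\frac{g_n(z)}{z-s}\prod_j\frac{s-s_j}{z-s_j}\,dz\Big|\le2(4K/K')^Nn^{o(1)}.$$

Given $\varepsilon>0$, take $N=\lceil\varepsilon\ell\rceil$ and fix $K'$ with $\varepsilon\log(K'/(4K))>\sup_n|\gamma_n|$. Then $|g_n(s)|\le n^{-\gamma_n+\varepsilon\log(4eK/\beta)+o(1)}$. Let $\varepsilon\downarrow0$. □

**Proof of Lemma 5.1.** Let $\chi$ be the trapezoidal function equal to $1$ on $[-\tau,\tau]$ and to $0$ outside $[-\tau-1,\tau+1]$. It is the Fourier transform of an integrable kernel $V$. The transform of $\phi_\sigma-\phi_\sigma*V$ is $g(t)=(1-\chi(t))e^{-\sigma^2t^2/2}$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|\phi_\sigma-\phi_\sigma*V\|\le C(\|g\|_2+\|g'\|_2)\le C\tau e^{-\sigma^2\tau^2/2}.$$

The same bound holds for $\|f-f*V\|$ by mixing, and likewise for $f_0$ with $\sigma_0$. By Fourier inversion, the integral of $|(f-f_0)*V|$ over $|y|\le2\ell$ is at most the first term of (5.1). Finally, $f(\cdot|x)+f_0(\cdot|x)$ has mass at most $2\Pr(\overline\sigma|Z_1|>\ell-B)\le1/n$ on $|y|>2\ell$. □

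**Proof of Lemma 6.1.** Let $d=(|y|-r|x|)_+$. The set of $\rho\in I$ with $|y-\rho x|\le d+1$ has length at least $c/(1+|x|)$. Since $P_n^-\ge\eta U$,

$$f^-(y|x)\ge\frac c{1+|x|}\exp\Big\{-\frac{(d+1+B)^2}{2\sigma_0^2}\Big\}.$$

Let $z=\rho+z'$ with $\rho\in I$ and $|z'|\le a'$. Write $z'x=p+iq$, $s=y-\rho x-b$ and $\lambda=a/a'>1$. Then $q^2\le\lambda(a'^2x^2-p^2)$, so

$$\operatorname{Re}\big[(y-zx-b)^2\big]=(s-p)^2-q^2\ge(s-p)^2+\lambda p^2-aa'x^2\ge\frac\lambda{1+\lambda}(d-B)_+^2-aa'x^2 .$$

Apply the hypothesis to $g(z,b)=\phi_{\sigma_0}(y-zx-b)$. Since $\lambda/(1+\lambda)>1/2$,

$$\int\frac{(f^+-f^-)^2}{f^-}(y|x)\,dy\le C\varepsilon_n^2(1+|x|)e^{aa'x^2/\sigma_0^2}\int e^{-cd^2}dy\le C\varepsilon_n^2(1+|x|)^2e^{aa'x^2/\sigma_0^2}.$$

By (2.1), each $X_i$ is conditionally normal with bounded mean and variance at most $\sigma_0^2/(2a^2)$. As $a'<a$, the last expression evaluated at $X_i$ has expectation at most $C\varepsilon_n^2$, uniformly in $i$.

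The chi-square divergence dominates the Kullback–Leibler divergence. By the chain rule, the Kullback–Leibler divergence between the two laws of the sample is thus at most $Cn\varepsilon_n^2\to0$. Their densities $p^\pm$ therefore satisfy $\int\min(p^+,p^-)\ge1/2$ for large $n$. By the triangle inequality, the sum of the two risks is at least $\|f^+(\cdot|x)-f^-(\cdot|x)\|\int\min(p^+,p^-)$. □

**Proof of Lemma 6.2.** Define

$$W(z)=\sqrt N\,e^{-\varepsilon Nz^2}\Phi(z)^{-N/m},\qquad d\nu_N(\rho)=-\pi^{-1}\operatorname{Im}W(\rho+i0)\,d\rho .$$

Since $|\Phi|=1$ on the slit, the total variation of $\nu_N$ is at most $(\pi\varepsilon)^{-1/2}$. The function $W$ is bounded and analytic in $D\setminus I$, and $W(\bar z)=\overline{W(z)}$. Shrinking the contour onto $I$ shows that

$$\int g\,d\nu_N=\frac1{2\pi i}\oint g(z)W(z)\,dz\tag{8.2}$$

for entire $g$ and any contour in $D\setminus I$ winding once around $I$. As $W$ is even, taking $g=1$ and a symmetric contour gives $\nu_N(I)=0$.

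For (i), use the contour $\operatorname{dist}(z,I)=a'$, with $a'$ so close to $a$ that $\omega\ge1-\varepsilon$ on it. There $|W|\le\sqrt N\exp\{\varepsilon Na^2-(1-\varepsilon)N\}$. This gives (i), because $a^2\le1/2$.

For (ii), choose $a''\in(v,a)$ such that $\omega\ge\psi(v)$ on $\operatorname{dist}(z,I)=a''$. Apply (8.2) on the boundary of $\{\operatorname{dist}(z,I)<a'',\ \operatorname{Im}z<v\}$. If $v=0$, the top edge is taken along the upper side of the slit. By Lemma 2.1(i), $\omega\ge\psi(v)$ on the whole contour.

Locally, $e^{-iuz}W(z)=\sqrt Ne^{NS(z)}$, where $S$ is analytic, does not depend on $N$, and has real part

$$\operatorname{Re}S(s+iy)=(\psi'(v)-2\varepsilon v)y-\varepsilon(s^2-y^2)-\omega(s+iy).$$

Its gradient vanishes at $iv$, so $S'(iv)=0$. On the contour,

$$\operatorname{Re}S(s+iy)-\operatorname{Re}S(iv)\le-\varepsilon s^2-(v-y)\{\psi'(v)-\varepsilon(v-y)\},$$

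and the factor in braces is at least $\psi'(a)-2\varepsilon a>0$. Hence, outside a short horizontal segment around $iv$, the integral is exponentially smaller than $|e^{NS(iv)}|$. The same inequality shows that $\operatorname{Re}S''(iv)\le-2\varepsilon$. On the segment, substituting $s=t/\sqrt N$ and using dominated convergence gives

$$\sqrt N\int e^{N\{S(s+iv)-S(iv)\}}ds\to\int_{\mathbb R}e^{S''(iv)t^2/2}dt\ne0 .$$

Since $N\operatorname{Re}S(iv)\ge uv-N\psi(v)$, (ii) follows. □
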